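# Exact boundaries of stochastic separation for growing sets of errors in log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many errors can one linear corrector separate from a sample of $M$ points in $\mathbb R^n$? We answer this question asymptotically for i.i.d. samples from an arbitrary log-concave density, when $M/n\to\infty$ and $\log M=o(n)$. The answer does not depend on the distribution. A set of $k$ points chosen independently of the data is separable up to $k\sim n/(2\log(M/n))$. All $k$-point subsets are separable up to $k\sim n/(2e\log(M/n))$. Both boundaries are sharp. We also find the exact exponent of the probability of inseparability below the first boundary. Donoho and Tanner found these two constants for Gaussian data. For general log-concave data, the published estimates had unspecified constants and lost a logarithmic factor. The main tool is a saddlepoint formula for the density of a sample mean that is uniform over all dimensions and all isotropic log-concave distributions.

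**Keywords:** stochastic separation, AI correctors, log-concave distribution, neighborly polytope, universality, Cramér transform

## 1. Introduction: how many errors can one neuron correct?

A corrector of an Artificial Intelligence system is a simple classifier that recognizes the situations in which the system has failed. Stochastic separation theorems explain why a single hyperplane can do this job in high dimension.

Grechuk, Gorban and Tyukin (2021) asked three questions about the boundary of this "post-classical" regime. They wanted to know its precise location, its dependence on the distribution, and whether it always compares the logarithm of the sample size with the first power of the dimension.

For single points and Fisher's discriminant, their answers vary with the distribution. The ball, the cube and the normal distribution have different exponents. For a product of Laplace distributions, the boundary even drops to $\log M\asymp\sqrt n$.

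We study the same questions for a set of $k$ unrelated errors and the best hyperplane. Once $k\to\infty$, however slowly, the differences between log-concave distributions disappear. For $M/n\to\infty$, separability is decided by the single number

$$r=\frac{2k}{n}\log\frac Mn .$$

The boundary is $r=1$ for a given set of errors and $r=1/e$ for the worst set.

Donoho and Tanner (2009a) derived these constants for Gaussian data from exact formulas for expected face numbers. They later asked which distributions share the Gaussian phase transitions (Donoho and Tanner, 2009b). In the range $M/n\to\infty$, $\log M=o(n)$, our theorems show that all log-concave distributions do. We assume no symmetry, no independence of coordinates and no subgaussian tails.

Sec. 2 states the separation theorems. Sec. 3 reviews earlier results and lists those we use. Sec. 4 proves the saddlepoint formula, and Sec. 5 applies it to the convex hull of the sample. Secs. 6 and 7 establish the two boundaries. Sec. 8 is a summary, and Sec. 9 discusses applications.

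## 2. Universality of stochastic separation

**Definition 1.** Let $S$ be a subset of a finite set $F\subset\mathbb R^n$. We call $S$ *separable* if some hyperplane has $S$ strictly on one side and $F\setminus S$ strictly on the other. We call $S$ a *face* if some hyperplane contains $S$ and has $F\setminus S$ strictly on one side.

Every face is separable. Both properties are affine invariant, so the theorems below require no whitening.

For each $n$, let $\mu=\mu_n$ be any distribution on $\mathbb R^n$ with a log-concave density. Let $F=\{x_1,\dots,x_M\}$ be an i.i.d. sample from $\mu$. We let $n\to\infty$, with $k=k_n$ and $M=M_n$ satisfying

$$k\to\infty,\qquad \frac Mn\to\infty,\qquad \frac{2k}{n}\log\frac Mn\to r\in(0,\infty). \tag{1}$$

These conditions imply $k=o(n)$ and $\log M=o(n)$. Put

$$I(r)=r-1-\log r .$$

**Theorem 1 (a given set of errors).** *Assume (1), and let $S=\{x_1,\dots,x_k\}$.*

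*(a) If $r<1$, then the probability that $S$ is not separable and the probability that $S$ is not a face are both of the form*

$$\exp\left(-\frac n2 I(r)+o(n)\right). \tag{2}$$

*(b) If $r>1$, then the probability that $S$ is separable is at most (2).*

**Theorem 2 (all sets of errors).** *Assume (1). With probability tending to $1$:*

*(a) if $r<1/e$, every $k$-point subset of $F$ is a face;*

*(b) if $r>1/e$, some $k$-point subset of $F$ is not separable.*

The sample is almost surely in general position, so subsets of faces are faces. This gives the following corollary.

**Corollary 1.** *Let $M/n\to\infty$ and $\log M=o(n)$. Let $k^*$ be the largest integer such that all subsets of $F$ with at most $k^*$ points are separable. Then*

$$\frac{2e\,k^*\log(M/n)}{n}\to1\quad\text{in probability}.$$

*The same holds with "faces" in place of "separable", that is, for the neighborliness of $\operatorname{conv}F$.*

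**Example 1.** Table 1 lists the leading terms of the two boundaries. They are asymptotic values, not finite-sample guarantees.

*Table 1: The values $n/(2\log(M/n))$ and $n/(2e\log(M/n))$ for $n=10^4$.*

| $M$ | given set | all sets |
|---|---|---|
| $10^6$ | 1086 | 399 |
| $10^9$ | 434 | 160 |
| $10^{12}$ | 271 | 100 |

A one-shot corrector is built from the errors and the distribution, without the other sample points. Its best false alarm probability is also universal.

**Theorem 3 (one-shot correction).** *Let $k\to\infty$ and $k=o(n)$. Let $\phi$ be the infimum of $\mu(H)$ over closed half-spaces $H$ containing $x_1,\dots,x_k$. Then $\frac{2k}{n}\log\frac1\phi\to1$ in probability.*

Fisher's discriminant does not always attain this bound.

**Example 2.** Take the density $2^{-n/2}e^{-\sqrt2\|x\|_1}$, and let $k\to\infty$ with $k=o(\log n)$. Let $\bar x$ be the mean of the errors. With probability tending to $1$, every half-space $\{y:(\bar x,y)\ge b\}$ containing the errors has measure at least $\frac14e^{-6n/\log n}$. This is far larger than $\phi=e^{-(1+o(1))n/(2k)}$.

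**Detail.** Such a half-space has $b\le\|\bar x\|^2$, and $\|\bar x\|^2\le2n/k$ with probability tending to $1$. The coordinates of $k\bar x$ are independent, and each exceeds $\frac12\log n$ with probability at least $\frac14n^{-1/\sqrt2}$. So some coordinate $i$ does, with probability tending to $1$. The half-space then contains every $y$ with $y_i\ge4n/\log n$ and $\sum_{l\ne i}\bar x_ly_l\ge0$. □

**Remark 1.** The condition $k\to\infty$ cannot be dropped. For the ball, all single points are separable up to $M=2^{n/2+o(n)}$ (Bárány and Füredi, 1988). Putting $k=1$ in Theorem 2 would give $M\approx e^{n/(2e)}$ instead.

## 3. Analysis of known results

### 3.1. Earlier separation theorems

For log-concave data, Gorban et al. (2018) proved Fisher separability of $e^{c\sqrt n}$ points. Linear separability of single points extends to $e^{cn}$ points. This follows from the depth estimates of Brazitikos, Giannopoulos and Pafis (2024) and the slicing theorem. Grechuk, Gorban, Mirkes and Tyukin (2026) developed it in the one-shot setting.

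For sets of points, Adamczak et al. (2011) proved neighborliness of order at least $n/\log^2(M/n)$ for log-concave samples with $M\le e^{c\sqrt n}$. Universality of exact transitions was proved for independent coordinates and $M$ proportional to $n$ by Bayati, Lelarge and Montanari (2015) and by Oymak and Tropp (2018).

The volume estimates in Secs. 4 and 5 were known up to a factor $C^n$ (Paouris, 2006; Dafnis, Giannopoulos and Tsolomitis, 2009). Exact boundaries require accuracy $e^{o(n)}$.

### 3.2. Notation and results used in the proofs

From now on, $\mu$ is *isotropic*: it has mean zero and identity covariance. We write $C,c$ for positive universal constants, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. For an isotropic vector $X$, put $D(X)=\frac n2\log(2\pi e)-h(X)\ge0$. Let

$$S_k=x_1+\dots+x_k,\qquad \bar x_k=S_k/k,$$

and let $f_k$ be the density of $\bar x_k$. Affine images and independent sums of log-concave vectors are log-concave.

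Following Dyer, Füredi and McDiarmid (1992), we describe random polytopes through the Cramér transform $J$:

$$\Lambda(\xi)=\log\mathbb E e^{(\xi,x_1)},\qquad J(a)=\sup_\xi\,[(\xi,a)-\Lambda(\xi)],\qquad B_t=\{J\le t\}.$$

The function $J$ is convex, with $J\ge J(0)=0$. The sets $B_t$ are compact, and $B_{Lt}\subset LB_t$ for $L\ge1$.

Let $\Omega$ be the interior of the support of $\mu$. Outside $\Omega$ we have $J=\infty$. Each $a\in\Omega$ is the mean of a log-concave *tilted* distribution $e^{(\xi,x)-\Lambda(\xi)}\mu(dx)$, and then $J(a)=(\xi,a)-\Lambda(\xi)$ (Barndorff-Nielsen, 1978, Ch. 9).

We use the following results.

**(F1) Slicing theorem** (Klartag and Lehec, 2025). An isotropic log-concave density on $\mathbb R^n$ is at most $C^n$. In particular, $D(X)\le Cn$.

**(F2) Entropy jump.** If $X,X'$ are i.i.d., isotropic and log-concave, then $D((X+X')/\sqrt2)\le(1-c)D(X)$. Ball and Nguyen (2012) proved this with $c$ depending only on the Poincaré constant of $X$. That constant is universally bounded by the Kannan–Lovász–Simonovits theorem (Bizeul, Klartag and Lehec, 2026; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026; Milman, 2026).

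**(F3) Varentropy bound** (see Fradelizi, Madiman and Wang, 2016). For a log-concave density $g$ on $\mathbb R^n$, the function $\varphi(s)=\log\int g^s$ satisfies $\varphi''(s)\le n/s^2$. Note that $\varphi(1)=0$ and $\varphi'(1)=-h(g)$.

**(F4) Sharp Young inequality** (Beckner, 1975; Brascamp and Lieb, 1976). Let $t_0,\dots,t_m>0$ have sum $1$, and put $c_l=1-t_l$. For nonnegative functions on $\mathbb R^n$,

$$\int g_0\cdot(g_1*\dots*g_m)\le\prod_{l=0}^m\left(t_l^{t_l}/c_l^{c_l}\right)^{n/2}\|g_l\|_{1/c_l}.$$

**(F5) Transport inequality** (Talagrand, 1996). An isotropic vector $X$ can be coupled with a standard Gaussian vector $G$ so that $\mathbb E\|X-G\|^2\le2D(X)$.

**(F6) Epsilon-net theorem** (Blumer et al., 1989). If $M\ge\max(n+1,8/\delta)$, then $M$ i.i.d. points miss some half-space of measure at least $\delta$ with probability at most $2\left(2eM/(n+1)\right)^{n+1}2^{-\delta M/2}$.

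## 4. The density of a sample mean

This section proves a high-dimensional form of the saddlepoint approximation of Daniels (1954). The symbol $\varepsilon_k$ denotes a positive sequence tending to zero that depends on neither $n$ nor $\mu$. It may change from one statement to the next.

**Theorem 4.** *For all $k$ larger than a universal constant, all $n$, every isotropic log-concave $\mu$ on $\mathbb R^n$ and all $a\in\Omega$,*

$$\left|\log f_k(a)-\frac n2\log\frac k{2\pi}+kJ(a)\right|\le\varepsilon_k\,\bigl(n+kJ(a)\bigr). \tag{3}$$

We first prove the case $a=0$ and then apply it to tilted distributions.

### 4.1. Sums of independent vectors

**Proposition 1.** $D(S_k/\sqrt k)\le\varepsilon_kn$.

**Proof.** By (F1) and (F2), $D(S_j/\sqrt j)\le C(1-c)^ln$ for $j=2^l$. Choose such a $j$ in $(\sqrt k/2,\sqrt k]$, and let $m=\lfloor k/j\rfloor$. The entropy power inequality gives $h(S_k)\ge h(S_{mj})\ge h(S_j)+\frac n2\log m$. Hence $D(S_k/\sqrt k)\le D(S_j/\sqrt j)+\frac n2\log\frac k{mj}$. □

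We use (F4) in the following form. Take $t\in(0,1)$ and $\sigma_1,\dots,\sigma_m>0$. Put $\sigma^2=\sum\sigma_l^2$, $t_l=(1-t)\sigma_l^2/\sigma^2$ and $c_l=1-t_l$. Suppose that

$$\|g_l\|_{1/c_l}\le b_l\,(2\pi\sigma_l^2)^{-nt_l/2}c_l^{nc_l/2},\qquad l=1,\dots,m. \tag{4}$$

Substituting $t_0=t$ and $g_0=\mathbf 1_B$ into (F4) gives, for every Borel set $B$,

$$\int_Bg_1*\dots*g_m\le b_1\cdots b_m\;t^{tn/2}\left(\frac{\operatorname{vol}B}{(2\pi\sigma^2)^{n/2}}\right)^{1-t}. \tag{5}$$

The next argument is related to the Rényi entropy power inequality of Bobkov and Chistyakov (2015).

**Proposition 2.** *Let $Z_1,\dots,Z_m$ be independent log-concave vectors with $h(Z_l)\ge\frac n2\log(2\pi e\sigma_l^2)$. Assume that $\sigma_l^2\le\kappa\sigma^2$ for all $l$, where $\kappa\le1/2$. Then, for $t\in(0,1)$,*

$$\mathbb P\Big[\sum Z_l\in B\Big]\le e^{\kappa n}\,t^{tn/2}\left(\frac{\operatorname{vol}B}{(2\pi\sigma^2)^{n/2}}\right)^{1-t}.$$

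*In particular, the density of the sum is at most $e^{\kappa n}(2\pi\sigma^2)^{-n/2}$.*

**Proof.** Let $g_l$ be the density of $Z_l$. Since $c_l\ge1/2$, (F3) gives $\|g_l\|_{1/c_l}\le\exp(-t_lh(Z_l)+nt_l^2)$. Also $e^{-t_l}\le c_l^{c_l}$. Thus (4) holds with $b_l=e^{nt_l^2}$, and $\sum t_l^2\le\kappa$. The density bound follows by letting $t\to0$. □

### 4.2. The density at the mean

**Proposition 3.** *For large $k$, $\left|\log f_k(0)-\frac n2\log\frac k{2\pi}\right|\le\varepsilon_kn$.*

**Proof.** For the upper bound, split $S_k$ into $\lfloor\sqrt k\rfloor$ blocks whose sizes differ by at most one, and apply Propositions 1 and 2.

For the lower bound, fix $m\ge2$ and $\rho\in(0,1)$. Split $S_k$ into $m$ blocks of almost equal sizes $j_l$. Then

$$W:=S_k/\sqrt k=\sum w_lZ_l,\qquad w_l=\sqrt{j_l/k},$$

where the normalized block sums $Z_l$ are independent and isotropic. We now make them negatively correlated.

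Let $b=(1-\rho)/(m-1)$. Let $\Gamma$ be the $m\times m$ matrix with $1$ on the diagonal and $-b$ elsewhere. Its eigenvalue on constant vectors is $\rho$, and its other eigenvalues equal $1+b$. Take centered jointly Gaussian vectors $G_1,\dots,G_m$ with $\operatorname{Cov}(G_l,G_{l'})=\Gamma_{ll'}\,\mathrm{Id}$.

Given these vectors, generate $Z_l'$ from $G_l$ by the coupling in (F5), independently for each $l$, so that $Z_l'$ has the law of $Z_l$. Put $W'=\sum w_lZ'_l$. Independent $G_l$ would produce $W$. Therefore data processing gives

$$\mathrm{KL}(W'\,\|\,W)\le-\frac n2\log\det\Gamma=-\frac n2\bigl[\log\rho+(m-1)\log(1+b)\bigr].$$

By Proposition 1, $\mathbb E\|Z'_l-G_l\|^2\le2\varepsilon_{j_l}n$. Hence $\mathbb E\|W'\|^2\le(\rho+o(1))n$ as $k\to\infty$, uniformly in $n$ and $\mu$. It follows that $h(W')\le\frac n2[\log(2\pi e\rho)+o(1)]$.

Let $g$ be the density of $W$. Since $\mathbb EW'=0$ and $-\log g$ is convex,

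$$-\log g(0)\le\mathbb E[-\log g(W')]=\mathrm{KL}(W'\|W)+h(W')\le\frac n2\bigl[\log2\pi+1-(m-1)\log(1+b)+o(1)\bigr].$$

Finally, $(m-1)\log(1+b)\to1$ as $m\to\infty$ and $\rho\to0$. □

**Proof of Theorem 4.** Take the tilt of $\mu$ with mean $a$, and let $A$ be its covariance matrix. Under this tilt, the density of the sample mean at $a$ is $e^{kJ(a)}f_k(a)$. Applying Proposition 3 to the whitened tilt gives

$$\left|\log f_k(a)+kJ(a)-\frac n2\log\frac k{2\pi}+\frac12\log\det A\right|\le\varepsilon_kn. \tag{6}$$

It remains to bound the determinant. Let $\nu_0=e^{-V}dx$ and $\nu$ be the laws of $S_j$ before and after tilting. Then $\mathrm{KL}(\nu\|\nu_0)=jJ(a)$, and so $h(\nu)=\mathbb E_\nu V-jJ(a)$. Proposition 1, applied to both laws, gives

$$\left|\tfrac12\log\det A-h(\nu)+h(\nu_0)\right|\le\varepsilon_jn.$$

For $0<s\le1/2$, (F3) gives $\log\mathbb E_{\nu_0}e^{\pm s(V-h(\nu_0))}\le2ns^2$. By the variational formula for relative entropy,

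$$|\mathbb E_\nu V-h(\nu_0)|\le2ns+jJ(a)/s.$$

Together these bounds give

$$\tfrac12|\log\det A|\le(\varepsilon_j+2s)n+(1+1/s)\,jJ(a).$$

Take $j=\lfloor k^{1/3}\rfloor$ and $s=k^{-1/3}$, and substitute into (6). □

### 4.3. Level sets of the Cramér transform

For $u>0$, put $Z(u)=\int e^{-uJ}$, and let $\pi_u$ be the probability measure with density $e^{-uJ}/Z(u)$. From here on, all limits are taken as $n\to\infty$. A probability is *exponentially small* if it is at most $e^{-\delta n}$ for some fixed $\delta>0$ and all large $n$.

**Corollary 2.** *Let $u,k\to\infty$, and fix $s>0$ and $\eta\in(0,1)$. Then:*

*(i) $Z(u)=(2\pi/u)^{n/2}e^{o(n)}$, and $\pi_u\{|2uJ/n-1|>\eta\}$ is exponentially small;*

*(ii) $\operatorname{vol}B_t=(4\pi et/n)^{n/2}e^{o(n)}$ whenever $0<t=o(n)$;*

*(iii) $\mathbb P[J(\bar x_k)\le sn/(2k)]\ge e^{-\frac n2I(s)+o(n)}$;*

*(iv) $\mathbb P[J(\bar x_k)\ge t]\le\eta^{-n/2}e^{-(1-\eta)kt+o(n)}$, uniformly in $t\ge0$.*

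**Proof.** (i) Integrating the two bounds in (3) gives

$$Z((1+\varepsilon_k)k)\le(2\pi/k)^{n/2}e^{\varepsilon_kn},\qquad Z((1-\varepsilon_k)k)\ge(2\pi/k)^{n/2}e^{-\varepsilon_kn}.$$

Since $Z$ is decreasing, the formula for $Z(u)$ follows. Now apply Markov's inequality to $e^{(u-u/s)J}$, whose mean is $Z(u/s)/Z(u)$. It bounds the lower tail ($s<1$) or the upper tail ($s>1$) of $2uJ/n$ at $s$ by $e^{-\frac n2I(s)+o(n)}$.

(ii) Put $u=n/(2t)$. The upper bound is $\operatorname{vol}B_t\le e^{n/2}Z(u)$. For the lower bound, put $u'=(1+\eta)u$. The shell $\{|2u'J/n-1|\le\eta\}$ lies in $B_t$, and by (i) its volume is at least $\frac12Z(u')e^{(1-\eta)n/2}$. Let $\eta\to0$.

(iii) Multiply the volume in (ii) by the lower bound for $f_k$ in (3).

(iv) By (3) and (i), $\mathbb Ee^{(1-\eta)kJ(\bar x_k)}\le\eta^{-n/2}e^{o(n)}$. □

Taking $\eta=1/s$ in (iv), we obtain

$$\mathbb P[J(\bar x_k)\ge sn/(2k)]\le e^{-\frac n2I(s)+o(n)},\qquad s>1. \tag{7}$$

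## 5. The convex hull of the sample

**Theorem 5.** *Let $K$ be the convex hull of $M$ i.i.d. points from an isotropic log-concave $\mu$. Assume that $p=\log(M/n)\to\infty$ and $p=o(n)$. Then:*

*(a) for all fixed $\eta\in(0,1)$ and $R>0$, we have $\mathbb P[B_{(1-\eta)p}\not\subset K]\le e^{-Rn}$ for large $n$;*

*(b) $\mathbb E\operatorname{vol}K=(4\pi ep/n)^{n/2}e^{o(n)}$.*

Part (a) rests on a one-dimensional comparison between $J$ and half-space depth. Comparisons of this kind are standard in the theory of random polytopes.

**Proposition 4.** *If a closed half-space has measure at most $e^{-v}$, where $v>1$, then $J\ge I(v)$ on it.*

**Proof.** Let the half-space be $\{y:(\theta,y)\ge b\}$. If its measure is zero, then $J=\infty$ on it. Otherwise we may assume that its measure equals $e^{-v}$, because $I$ increases on $[1,\infty)$.

The tail function of $(\theta,x_1)$ is log-concave. A tangent to its logarithm at $b$ gives $s>0$ with

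$$\mathbb P[(\theta,x_1)\ge y]\le e^{-v-s(y-b)}\quad\text{for all }y.$$

So $s((\theta,x_1)-b)+v$ is stochastically dominated by a standard exponential variable. For $0<w<1$, this yields $\Lambda(ws\theta)\le wsb-wv-\log(1-w)$. Hence $J\ge wv+\log(1-w)$ on the half-space. Take $w=1-1/v$. □

**Proof of Theorem 5.** (a) Put $v=(1-\eta/2)p$. For large $n$ we have $I(v)>(1-\eta)p$, so every closed half-space meeting $B_{(1-\eta)p}$ has measure greater than $e^{-v}$. If the inclusion fails, the sample misses one of these half-spaces. By (F6), this has probability at most $\exp(Cnp-cne^{\eta p/2})$.

(b) The lower bound follows from (a) and Corollary 2(ii). For the upper bound, let $s=\lfloor n/(2\sqrt p)\rfloor$, which tends to infinity. Let $T$ be the largest value of $J$ at an average of $s$ distinct sample points.

Triangulate $K$ into simplices whose vertices are sample points. A uniform point of such a simplex has barycentric coordinates $E_i/\sum_lE_l$, where $E_0,\dots,E_n$ are independent standard exponential variables. For large $n$,

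$$\mathbb P\Big[\max E_i\le\sqrt p,\ \sum E_i\ge n/2\Big]\ge\tfrac12\left(1-e^{-\sqrt p}\right)^{n+1}=e^{-o(n)}.$$

On this event all coordinates are at most $1/s$. The point is then a convex combination of averages of $s$ vertices, so it lies in $B_T$. Summing over the simplices gives

$$\operatorname{vol}K\le e^{o(n)}\operatorname{vol}B_T. \tag{8}$$

Fix $\eta\in(0,1)$, and put $t_0=(1+\eta)p/(1-\eta)$. We have $\log\binom Ms\le(1+o(1))sp$ and $n=o(sp)$. Corollary 2(iv) and the union bound therefore give, for large $n$,

$$\mathbb P[T\ge t_0+y]\le e^{-(1-\eta)sy},\qquad y\ge0.$$

By convexity, $\operatorname{vol}B_T\le e^{n(T-t_0)_+/t_0}\operatorname{vol}B_{t_0}$. Since $n/t_0=o(s)$, we get $\mathbb E\operatorname{vol}B_T\le2\operatorname{vol}B_{t_0}$ for large $n$. Apply (8) and Corollary 2(ii), and let $\eta\to0$. □

## 6. Separation of a given set of errors

To prove separability, we must control all affine combinations of the errors. Write

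$$\mathcal H=\Big\{\lambda\in\mathbb R^k:\sum\lambda_i=1\Big\},\qquad z_\lambda=\sum_{i\le k}\lambda_ix_i .$$

The vector $z_\lambda/\|\lambda\|$ is isotropic and log-concave. So (F1) gives

$$\mathbb P[z_\lambda\in B]\le(C/\|\lambda\|)^n\operatorname{vol}B. \tag{9}$$

**Proposition 5.** *Let $k\to\infty$, and fix $t\in(0,1)$. Uniformly over $\lambda\in\mathcal H$ and Borel sets $B$,*

$$\mathbb P[z_\lambda\in B]\le e^{o(n)}\,t^{tn/2}\left((k/2\pi)^{n/2}\operatorname{vol}B\right)^{1-t}.$$

**Proof.** If $k\|\lambda\|^2>R$ for a sufficiently large $R=R(t)$, the claim follows from (9) and the inequality $\min(1,y)\le y^{1-t}$. So assume that $k\|\lambda\|^2\le R$.

Split the indices into $\lfloor\sqrt k\rfloor$ blocks of almost equal sizes $j_l$. For block $l$, let $a_l$ be the average weight, $U_l$ the sum of the points, and $Z_l$ their weighted sum. By symmetry, $\mathbb E[Z_l\mid U_l]=a_lU_l$. If $a_l>0$ and $Z_l$ has density $e^{-V}$, then

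$$h(a_lU_l)\le\mathbb EV(a_lU_l)\le\mathbb EV(Z_l)=h(Z_l).$$

This use of Jensen's inequality follows Yu (2008).

Let $a_l'=\min\{(a_l)_+,k^{-7/8}\}$. Condition on the blocks with $a_l'=0$, which only translates $B$. By Proposition 1, the remaining blocks satisfy the entropy assumption of Proposition 2 with $\sigma_l^2=(1-o(1))j_l(a'_l)^2$. Moreover,

$$\sum j_la_l'\ge1-k^{7/8}\sum j_la_l^2\ge1-k^{7/8}\|\lambda\|^2\ge1-Rk^{-1/8}.$$

The Cauchy–Schwarz inequality now gives $\sigma^2\ge(1-o(1))/k$, while $\sigma_l^2\le2k^{-5/4}$. Apply Proposition 2 with $\kappa=3k^{-1/4}$. □

**Proposition 6.** *Let $k\to\infty$, $k=o(n)$ and $0<r<1$. Let $K$ be a random compact convex set independent of $x_1,\dots,x_k$. Assume that*

$$\mathbb E\operatorname{vol}K\le(2\pi er/k)^{n/2}e^{o(n)},\qquad \tfrac1n\log\mathbb P[B_{rn/(4k)}\not\subset K]\to-\infty .$$

*Then the affine hull of $x_1,\dots,x_k$ meets $K$ with probability at most $e^{-\frac n2I(r)+o(n)}$.*

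**Proof.** We show that one point of intersection forces a sizable set of weights $\lambda$ to land in a slight dilation of $K$.

Put $j=\lfloor k/2\rfloor$ and $\Delta=\{\lambda\in\mathcal H:0\le\lambda_i\le1/j\}$. Let $m$ be Lebesgue measure on $\mathcal H$, normalized by $m(\Delta)=1$. The set $k\Delta$ contains a central section of the cube $[0,2]^k$, so its $(k-1)$-dimensional volume is at least $1$. Comparison with the volume of a ball gives

$$m\{\lambda:\sqrt k\|\lambda\|\le w\}\le(Cw)^k,\qquad w\ge1. \tag{10}$$

Put $b=rn/(4k)$. Let $\mathcal G$ be the event that $B_b\subset K$ and that every average of $j$ of the points $x_1,\dots,x_k$ lies in $B_{Lb}$. Apply Corollary 2(iv) with $\eta=1/2$ to these at most $2^k$ averages. For a sufficiently large constant $L=L(r)\ge1$, it gives $\mathbb P[\mathcal G^c]\le e^{-nI(r)}$ for large $n$. The vertices of $\Delta$ correspond to these averages. Thus, on $\mathcal G$, we have $z_\lambda\in LK$ for all $\lambda\in\Delta$.

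Fix $\eta\in(0,1)$, and put $K'=(1-\eta+\eta L)K$. If $\mathcal G$ holds and $z_{\lambda_0}\in K$, then $z_\lambda\in K'$ for every $\lambda\in(1-\eta)\lambda_0+\eta\Delta$. This set of weights has measure $\eta^{k-1}$. By Fubini's theorem, the required probability is at most

$$e^{-nI(r)}+\eta^{-k}\int_{\mathcal H}\mathbb P[z_\lambda\in K']\,m(d\lambda). \tag{11}$$

If $\sqrt k\|\lambda\|=w$, then (9) bounds the integrand by $(CL/w)^n$. Use (10) and sum over dyadic ranges of $w$. For a sufficiently large constant $w_0$, the region $w>w_0$ contributes at most $e^{-nI(r)}$ to the integral.

The remaining region has measure $e^{o(n)}$. On it, Proposition 5 with $t=r$ and Jensen's inequality bound the integrand by

$$(1+\eta L)^n\,r^{rn/2}(er)^{(1-r)n/2}e^{o(n)}=(1+\eta L)^ne^{-\frac n2I(r)+o(n)}.$$

Finally, $\eta^{-k}=e^{o(n)}$. Let $\eta\to0$. □

**Proof of Theorem 1.** Let $K=\operatorname{conv}(F\setminus S)$. Theorem 5 applies to $K$ with $p=(1+o(1))rn/(2k)$.

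(a) The set $K$ satisfies the assumptions of Proposition 6. If the affine hull of $S$ misses $K$, some linear functional strictly separates them. This functional is constant on the affine hull, so $S$ is a face. Hence both probabilities are at most (2).

For the lower bound, fix $s<r$. If $\bar x_k\in B_{sn/(2k)}\subset K$, then $S$ is not separable. The membership and the inclusion are independent events. By Corollary 2(iii) and Theorem 5(a), they occur together with probability at least $e^{-\frac n2I(s)+o(n)}$. Let $s\uparrow r$.

(b) Fix $s\in(1,r)$. If $S$ is separable, then $J(\bar x_k)>sn/(2k)$ or $B_{sn/(2k)}\not\subset K$. Apply (7) and Theorem 5(a), and let $s\uparrow r$. □

**Proof of Theorem 3.** Fix $r<1$, and put $t=rn/(2k)$. By Corollary 2(ii), Proposition 6 applies to $K=B_t$. So, with probability tending to $1$, some closed half-space $H$ contains the errors and misses $B_t$.

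If $\mu(H)>0$, the conditional law $\mu(\cdot\mid H)$ has its mean $a$ in $H$. The variational formula for relative entropy gives

$$t<J(a)\le\mathrm{KL}(\mu(\cdot\mid H)\,\|\,\mu)=-\log\mu(H).$$

Thus $\phi\le e^{-rn/(2k)}$.

Conversely, fix $s>1$. Every half-space containing the errors contains $\bar x_k$. By (7) and Proposition 4, $I(\log(1/\phi))\le sn/(2k)$ with probability tending to $1$. Since $n/k\to\infty$ and $I(v)\sim v$ as $v\to\infty$, the theorem follows. □

## 7. Separation of all sets of errors

### 7.1. The expected number of inseparable sets

Under (1), $\binom Mk=e^{rn/2+o(n)}$. So Theorem 1(a) has the following consequence.

**Corollary 3.** *Assume (1) with $r<1$. The expected number of inseparable $k$-point subsets of $F$ is $(er)^{n/2}e^{o(n)}$. The same holds for $k$-point subsets that are not faces.*

Markov's inequality now proves Theorem 2(a). For part (b), we must also rule out that this expectation comes from rare samples.

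### 7.2. Tuples whose mean lies deep inside the sample

Assume (1) with $r>1/e$. Fix $\rho$ with $1/e<\rho<\min(r,1)$, so that $I(\rho)<\rho$. Then fix $\eta\in(0,1/4)$ with

$$(1-\eta)\rho>I(\rho),\qquad \rho+2\eta<(1-\eta)r. \tag{12}$$

Let $Q=\mu^{\otimes k}$, and define

$$\mathcal E_0=\{(x_1,\dots,x_k):J(\bar x_k)\le\rho n/(2k)\},\qquad q=Q(\mathcal E_0).$$

By Corollary 2(iii), $q\ge e^{-\frac n2I(\rho)+o(n)}$. For a set of indices $A$, write $x_A$ for the corresponding subtuple and $\bar x_A$ for its mean. Put $j_1=\lfloor(1-\eta)k\rfloor$.

**Proposition 7.** *For large $n$, there is a set $\mathcal E\subset\mathcal E_0$ with $Q(\mathcal E)\ge q/2$ in which every tuple satisfies*

$$Q(\mathcal E_0\mid x_A)\le q\,e^{|A|\rho n/(2k)}\quad\text{whenever }|A|\ge\eta k, \tag{13}$$

$$J(\bar x_A)\le(\rho+2\eta)n/(2j_1)\quad\text{whenever }|A|=j_1. \tag{14}$$

**Proof.** If $|A|>(1-\eta)k$, then the right side of (13) exceeds $1$ by (12). So let $|A|=j=\beta k$ with $\eta\le\beta\le1-\eta$. All estimates below are uniform in $\beta$. Put

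$$c_1=1-\beta(1-\rho),\qquad u=(1-\varepsilon_j)j/c_1,$$

where $\varepsilon_j$ is taken from Theorem 4.

Let $U\subset\mathbb R^n$ be a Borel set, and let $g_1$ be the density of $j\bar x_A$ restricted to $jU$. By (3) and Corollary 2(i),

$$\int_Uf_j^{1/c_1}\le(j/2\pi)^{n/(2c_1)}(2\pi c_1/j)^{n/2}e^{o(n)}\pi_u(U).$$

After rescaling, this is (4) with $t=\rho$, $\sigma_1^2=j$, $\sigma^2=k$ and $b_1=e^{o(n)}\pi_u(U)^{c_1}$. The same calculation applies to the unrestricted density of the sum of the other $k-j$ points, with $b_2=e^{o(n)}$.

Now apply (5) to $B=kB_{\rho n/(2k)}$, whose volume is $(2\pi e\rho k)^{n/2}e^{o(n)}$. Since $c_1\ge\rho$,

$$Q(\mathcal E_0\cap\{\bar x_A\in U\})\le e^{-\frac n2I(\rho)+o(n)}\pi_u(U)^{c_1}\le q\,e^{o(n)}\pi_u(U)^\rho. \tag{15}$$

There are only $2^k=e^{o(n)}$ sets $A$. It therefore suffices to show that each of (13) and (14) fails only when $\bar x_A$ lies in a set of exponentially small $\pi_u$-measure.

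*Condition (14).* Here $c_1\to\rho+\eta(1-\rho)<\rho+2\eta$. On the failure set, $2uJ/n$ thus exceeds a constant greater than $1$. Corollary 2(i) applies.

*Condition (13).* The conditional probability depends only on $\bar x_A$ and has mean $q$. By Markov's inequality, the failure set $U$ satisfies $\int_Uf_j\le e^{-\beta\rho n/2}$.

Put $\zeta=\eta(\rho-I(\rho))/2$. The complement of the shell $\{|2uJ/n-1|\le\zeta\}$ has exponentially small $\pi_u$-measure. On the shell, (3) bounds the ratio of the density of $\pi_u$ to $f_j$ by

$$(u/j)^{n/2}e^{-(u-j)J+o(n)}\le e^{\frac n2(I(c_1)+\zeta)+o(n)}.$$

Convexity of $I$ gives $I(c_1)\le\beta I(\rho)$. So the part of $U$ inside the shell has $\pi_u$-measure at most

$$\exp\left(\frac n2\bigl[\beta(I(\rho)-\rho)+\zeta\bigr]+o(n)\right)\le e^{-\zeta n/2+o(n)}.\qquad\square$$

### 7.3. Finding an inseparable set

The last step adapts the planting proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022).

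**Proof of Theorem 2(b).** Reserve $\lfloor M/2\rfloor$ sample points. By (12) and Theorem 5(a), their convex hull contains

$$B^*=B_{(\rho+2\eta)n/(2j_1)}$$

with probability tending to $1$. It suffices to find $j_1$ unreserved points whose mean lies in $B^*$. Any set of $k$ unreserved points containing them is then inseparable.

Arrange unreserved points in an array with $k$ rows and $L=\lfloor M/(2k)\rfloor$ columns. Note that $k\log L=rn/2+o(n)$. A *transversal* is a tuple with one entry from each row. Let $N$ be the number of transversals in $\mathcal E$, and put $\bar N=\mathbb EN=L^kQ(\mathcal E)$.

Form a second array as follows. Choose one position uniformly in each row, and overwrite these positions with an independent tuple drawn from $Q(\cdot\mid\mathcal E)$. The law of the second array has density $N/\bar N$ with respect to the law of the first. Therefore its number $N'$ of transversals in $\mathcal E$ satisfies

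$$\mathbb P[N'\le\bar N/n]\le1/n. \tag{16}$$

Let $N''$ count those among them that use at least $\eta k$ overwritten positions. By (13),

$$\mathbb EN''\le\sum_{|A|\ge\eta k}L^{k-|A|}\,q\,e^{|A|\rho n/(2k)}\le2^{k+1}\bar N\,e^{-\eta(r-\rho)n/2+o(n)}.$$

Markov's inequality and (16) show that $N'>N''$ with probability tending to $1$. In that case, some transversal in $\mathcal E$ has at least $j_1$ entries from the original array. By (14), the mean of $j_1$ of these entries lies in $B^*$. □

## 8. Summary: a guide to the theorems

Under (1), every sequence of log-concave distributions has the same phase diagram. Each entry of Table 2 holds with probability tending to $1$.

*Table 2: Separability of $k$-point sets (Theorems 1 and 2).*

| $r=\lim\frac{2k}n\log\frac Mn$ | a given set is separable | all sets are separable |
|---|---|---|
| $0<r<1/e$ | yes | yes |
| $1/e<r<1$ | yes | no |
| $r>1$ | no | no |

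Theorem 3 gives the optimal false alarm exponent $n/(2k)$ of a one-shot corrector. Theorems 4 and 5 explain why the distribution drops out: the sets $B_t$ may be far from round, but their volumes are Gaussian up to a factor $e^{o(n)}$.

The results have limits. We do not treat the critical values $r=1$ and $r=1/e$, bounded $k$, or bounded $M/n$. We also give no numerical bounds for the $o(n)$ terms.

## 9. Conclusion: what do these boundaries tell us?

For the design of correctors, the two boundaries measure the capacity of one neuron. In the regime (1), each error uses $2\log(M/n)$ dimensions if errors occur independently of the data. If an adversary chooses the errors after seeing the whole sample, the cost rises by a factor of exactly $e$. To apply these rules, one needs to know that the density is log-concave, but nothing else about it.

The theorems also apply to sparse recovery. Consider the matrix with columns $(x_i,1)$. A nonnegative vector is the unique nonnegative solution of its measurement equations exactly when its support is a face (Donoho and Tanner, 2005). Under (1), every log-concave design therefore needs asymptotically $2k\log(M/n)$ measurements for a given $k$-sparse nonnegative vector, and $2ek\log(M/n)$ for all of them.

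When the sample is available, linear programming finds the separating hyperplane. Example 2 shows that Fisher's formula can miss the boundary when $k=o(\log n)$. We leave open whether it attains the boundary for $k\gg\log n$ and superpolynomial $M$.

## References

Adamczak, R., Litvak, A.E., Pajor, A., & Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 34, 61–88.

Balasubramanian, K., & Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

Ball, K., & Nguyen, V.H. (2012). Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.*, 213, 81–96.

Bárány, I., & Füredi, Z. (1988). On the shape of the convex hull of random points. *Probab. Theory Relat. Fields*, 77, 231–240.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

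Bayati, M., Lelarge, M., & Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 25, 753–822.

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.*, 102, 159–182.

Bizeul, P., Klartag, B., & Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 929–965.

Bobkov, S.G., & Chistyakov, G.P. (2015). Entropy power inequality for the Rényi entropy. *IEEE Trans. Inf. Theory*, 61, 708–714.

Brascamp, H.J., & Lieb, E.H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 20, 151–173.

Brazitikos, S., Giannopoulos, A., & Pafis, M. (2024). Half-space depth of log-concave probability measures. *Probab. Theory Relat. Fields*, 188, 309–336.

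Dafnis, N., Giannopoulos, A., & Tsolomitis, A. (2009). Asymptotic shape of a random polytope in a convex body. *J. Funct. Anal.*, 257, 2820–2839.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 25, 631–650.

Donoho, D.L., & Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. U.S.A.*, 102, 9446–9451.

Donoho, D.L., & Tanner, J. (2009a). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 1–53.

Donoho, D.L., & Tanner, J. (2009b). Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Phil. Trans. R. Soc. A*, 367, 4273–4293.

Dyer, M.E., Füredi, Z., & McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Struct. Algorithms*, 3, 91–106.

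Fradelizi, M., Madiman, M., & Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII* (pp. 45–60). Birkhäuser.

Gorban, A.N., Golubkov, A., Grechuk, B., Mirkes, E.M., & Tyukin, I.Y. (2018). Correction of AI systems by linear discriminants: Probabilistic foundations. *Information Sciences*, 466, 303–322.

Grechuk, B., Gorban, A.N., Mirkes, E., & Tyukin, I.Y. (2026). One-shot separation theorems. arXiv:2612.31976.

Grechuk, B., Gorban, A.N., & Tyukin, I.Y. (2021). General stochastic separation theorems with optimal bounds. *Neural Netw.*, 138, 33–56. arXiv:2010.05241.

Klartag, B., & Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 35, 1147–1168.

Milman, E. (2026). Presenting a simple proof of the KLS theorem via the moment map. arXiv:2612.30976.

Mossel, E., Niles-Weed, J., Sun, N., & Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

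Oymak, S., & Tropp, J.A. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 7, 337–446.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 16, 1021–1049.

Song, Z., & Zhang, X. (2026). An O(1) bound for the KLS constant. arXiv:2610.01447v2.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 587–600.

Yu, Y. (2008). On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables. *Adv. Appl. Probab.*, 40, 1223–1226.
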